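# Cross-validating the Exponential Lasso: a sharp threshold for collapse to zero

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exponential Lasso combines a bounded loss with an $\ell_1$ penalty, and its default tuning rule is $K$-fold cross-validation. We show that, for the global minimizer, this rule can fail completely on clean data. We consider a standard Gaussian design with $p$ proportional to $n$, smooth symmetric unimodal noise, and nonzero coefficients of a common size $b\ge1$ with $\|\beta^*\|_1\sim\theta\sqrt{n/\log n}$. For a fine penalty grid and $K\le n^{1-c}$ folds, we find an explicit threshold $\theta_{\rm cv}$. Below it, the cross-validated estimator is consistent. Above it, the estimator is **exactly zero with probability tending to one**, although all $K$ training fits at the selected penalty are consistent. There are instances where cross-validation returns zero while a slightly smaller penalty attains the Lasso rate $s\log p/n$. The result covers squared validation error under Gaussian noise, and absolute, Huber or exponential validation error without moment assumptions. For fixed $K$, the collapse also occurs on geometric grids of any fixed ratio, for a suitable one-sparse signal.

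## 1 Introduction

A penalized regression method is only complete once it has a rule for choosing the penalty. For the Lasso [14] the usual rule is cross-validation. One fits the model on $K$ training sets, selects the penalty with the smallest validation error, and refits on all the data. This procedure is risk consistent [8] and attains nearly optimal estimation rates [5].

Robust versions of the Lasso often use a bounded, nonconvex loss. Examples are Tukey's biweight [4] and the exponential-type loss of Mai [10], whose Exponential Lasso is

$$
\widehat\beta_\lambda\in\arg\min_{\beta\in\mathbb R^p}\Big\{\frac1n\sum_{i=1}^n\frac1\tau\Big[1-e^{-\tau(y_i-x_i^\top\beta)^2/2}\Big]+\lambda\|\beta\|_1\Big\}.
$$

The guarantees for such estimators in [2, 9, 10, 12] use a theoretically prescribed $\lambda$. The tuning rule proposed in [10] is $K$-fold cross-validation, and data-driven tuning is named there as a main direction for further work. It is natural to ask whether the Lasso rate extends to the cross-validated estimator.

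In this work we show that even consistency does not extend, and we locate the point at which it is lost. The example is the baseline simulation model of [10]: independent Gaussian predictors, Gaussian noise and coefficients $\pm1$. For fixed $K$ there is a range of sparsities in which a suitable $\lambda$ gives squared error $O(s\log p/n)$, while cross-validation gives squared error $s$. A robust validation loss, as advocated in [13], leaves the threshold unchanged. Using $n^{0.99}$ folds raises it only by a constant factor.

That unstable procedures are hard to tune goes back to Breiman [3]. The closest work we know is by Kepplinger and Wei [17]. They point out that, for nonconvex robust estimators, the minima found in the folds need not match the minimum on the full data, and they propose a scheme for matching them. We prove that such a mismatch can be systematic and can have probability tending to one without any outliers. To our knowledge, neither this fact nor its threshold was known.

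Two ideas in the proof come from earlier work. Sample optimal values are more optimistic in smaller samples, which is classical in stochastic programming [11]. Penalized estimators can be approximated by soft thresholding of the score, as in [1].

Section 2 describes the procedure and states the threshold. Section 3 treats other choices of the penalty and of the grid. Section 4 discusses the scope of the results, and all proofs are in Appendix A.

## 2 Model and method

### 2.1 The cross-validated Exponential Lasso

We observe i.i.d. pairs from the linear model $y_i=x_i^\top\beta^*+\epsilon_i$. Write the loss as $\ell=\phi(0)-\phi$ and put $\psi=\ell'$. The Exponential Lasso has $\phi(r)=\tau^{-1}e^{-\tau r^2/2}$.

Split the indices uniformly at random into folds $I_1,\dots,I_K$ of equal size $h=n/K$, and let

$$
L(\beta)=\frac1n\sum_{i=1}^n\ell(y_i-x_i^\top\beta),\qquad L_k(\beta)=\frac1{n-h}\sum_{i\notin I_k}\ell(y_i-x_i^\top\beta).
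$$

Let $\widehat\beta_\lambda$ and $\widehat\beta^{(k)}_\lambda$ be **global** minimizers of $L+\lambda\|\cdot\|_1$ and $L_k+\lambda\|\cdot\|_1$. Ties are broken using only the sample being fitted. Given a grid $\Lambda$ and a validation loss $\rho$, choose

$$
\widehat\lambda\in\arg\min_{\lambda\in\Lambda}\ \sum_{k=1}^K\sum_{i\in I_k}\rho\big(y_i-x_i^\top\widehat\beta^{(k)}_\lambda\big).
$$

The cross-validated estimator is $\widehat\beta_{\widehat\lambda}$.

### 2.2 Some intuitions

A bounded loss can gain only a bounded amount by fitting the signal. For a large signal, the global minimizer therefore jumps from a neighbourhood of $\beta^*$ to zero at some penalty level, which we call the *cliff*. If the fit just below the cliff still has many false positives, the validation error decreases all the way to the edge. Cross-validation then selects the last grid point before some training fit collapses.

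The outcome depends on whether the full-sample cliff lies below all $K$ training cliffs. Two effects compete:

- Sampling noise moves each training cliff by a relative amount of about $(nK)^{-1/2}$, in either direction.
- A training fit with $N$ false positives overfits more than the full fit. This moves every training cliff upward, by a relative amount of about $N/(nK)$.

When $N\gg\sqrt{nK}$, the second effect wins and the refit collapses.

### 2.3 The threshold

We make the following assumptions. The constants $C_0,\theta$ and the functions $f,\phi,\rho$ do not depend on $n$.

**Assumption 1 (Design and sparsity).**

- (a) $x_i\sim N(0,I_p)$ and $n<p\le C_0n$.
- (b) $\beta^*$ has $s\ge1$ nonzero entries, all of absolute value $b\ge1$. Both $s$ and $b$ may depend on $n$.
- (c) $\|\beta^*\|_1=(\theta+o(1))\sqrt{n/\log n}$, with $0<\theta<\infty$.

**Assumption 2 (Noise and loss).**

- (a) The noise is independent of the design and has an even $C^1$ density $f$ with $f'<0$ on $(0,\infty)$.
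- (b) $\phi\not\equiv0$ is even, integrable and nonincreasing on $[0,\infty)$. It is $C^2$, the derivatives $\phi',\phi''$ are bounded, and $\phi''$ is Lipschitz.

This covers Gaussian, Student and Cauchy noise and their finite mixtures. It covers the exponential loss for every fixed $\tau$, and Tukey's biweight with a fixed scale.

**Assumption 3 (Validation).**

- (a) $K\ge2$ divides $n$ and is either fixed or tends to infinity, with $\log K/\log n\to\kappa\in[0,1)$.
- (b) Either $\rho(r)=r^2$ and the noise is sub-Gaussian, or $\rho$ is even, Lipschitz, nonconstant, nondecreasing on $[0,\infty)$, and convex or bounded.
- (c) $\Lambda\subset(0,\infty)$ is deterministic and $|\Lambda|\le n^{C_0}$.

We call the grid *fine* if it meets $[\lambda,\lambda(1+(nK)^{-1/2})]$ for every $\lambda\in[1/n,1]$. Define

$$
\mu=\mathbb E\phi(\epsilon),\qquad \sigma^2=\mathbb E\psi(\epsilon)^2,\qquad \theta_0=\frac\mu\sigma,\qquad
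\theta_{\rm cv}=\theta_0\sqrt{\frac{\lim(1-1/K)}{1-\kappa}} .
$$

For the exponential loss and $N(0,1)$ noise, $\theta_0=(1+2\tau)^{3/4}/(\tau\sqrt{1+\tau})$.

**Theorem 1.** *Under Assumptions 1–3 with a fine grid, there are constants $c,C>0$ such that the following hold with probability tending to one.*

*(a) If $\theta>\theta_{\rm cv}$, then*
$$
\widehat\beta_{\widehat\lambda}=0,\qquad\text{while}\qquad\max_{k\le K}\|\widehat\beta^{(k)}_{\widehat\lambda}-\beta^*\|_2^2\le n^{-c}.
$$

*(b) If $\theta<\theta_{\rm cv}$, then*
$$
\|\widehat\beta_{\widehat\lambda}-\beta^*\|_2^2\le C\Big(\frac{s\log p}n+\sqrt{\frac Kn}\Big)\longrightarrow0 .
$$

In case (a) the squared error is $\|\beta^*\|_2^2\to\infty$. Any rule that selects a penalty at least $\widehat\lambda$, such as the one-standard-error rule, also returns zero.

The theorem also gives a lower bound on the number of folds. For $\theta>\theta_0$, cross-validation with $K=n^{\kappa+o(1)}$ collapses if $\kappa<1-\theta_0^2/\theta^2$. It is consistent if $1-\theta_0^2/\theta^2<\kappa<1$.

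## 3 Tuning the regularization parameter $\lambda$

### 3.1 A smaller penalty succeeds

The failure belongs to the tuning rule, since the path of the estimator contains consistent fits for every $\theta$.

**Theorem 2.** *Under Assumptions 1–2, fix $\eta\in(0,1)$ and let $\lambda=\eta\mu/\|\beta^*\|_1$. With probability tending to one,*
$$
\|\widehat\beta_\lambda-\beta^*\|_2^2\le C\,\frac{s\log p}n+n^{-\min\{1,\ \eta^2\theta_0^2/(2\theta^2)\}+o(1)} .
$$
*Under the conditions of Theorem 1(a), the same bound holds for the data-driven choice $\lambda=\eta\widehat\lambda$.*

When $b=1$ we have $s\log p/n\asymp\sqrt{\log n/n}$, so the two theorems give the following.

**Corollary 1.** *Under Assumptions 1–3 with a fine grid, let $K$ be fixed and let the nonzero coefficients be $\pm1$. With probability tending to one:*

*(i) if $\theta<\theta_0\sqrt{1-1/K}$, the cross-validated estimator has squared error $O(s\log p/n)$;*

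*(ii) if $\theta_0\sqrt{1-1/K}<\theta<\theta_0$, its squared error equals $s$, whereas $\widehat\beta_{\eta\widehat\lambda}$ has squared error $O(s\log p/n)$ for each fixed $\eta\in(\theta/\theta_0,1)$.*

### 3.2 Coarse grids

On a fine grid, every signal above the threshold is lost. A coarse grid does not remove the failure.

**Theorem 3.** *Suppose Assumptions 1(a), 2 and 3(b) hold. Fix $K\ge2$ and $r>1$, let $n$ be a multiple of $K$, and take $\Lambda=\{r^{-j}:j\ge0\}\cap[1/n,1]$. There are one-sparse vectors $\beta^*$ with $\|\beta^*\|_1\asymp\sqrt{n/\log n}$ for which, with probability tending to one, $\widehat\beta_{\widehat\lambda}=0$ while all training fits at $\widehat\lambda$ have error $o(1)$.*

## 4 Discussion and Conclusion

A guarantee for the cross-validated Exponential Lasso cannot follow from design, sparsity and noise conditions alone. It fails for a Gaussian design, Gaussian noise and one nonzero coefficient. In our model, the boundary is reached when the training fits have about $\sqrt{nK}$ false positives. Above the boundary, shrinking the selected penalty by any fixed factor before refitting restores consistency.

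The results are asymptotic and concern global minimizers, which is how the estimator is defined in [10]. We make no claim about the local solutions returned by the majorization–minimization algorithm of [10], or about the simulation tables computed with it. We also do not treat $p\gg n$, leave-one-out validation, the critical value $\theta=\theta_{\rm cv}$, or squared validation error under heavy-tailed noise.

## Appendix A: Proof

### A.1 Preliminaries

Constants $c,C>0$ may change from line to line and may depend on the fixed quantities. We write $\|\cdot\|$ for the Euclidean or operator norm, $Z$ for an independent standard normal variable, and "w.h.p." for "with probability tending to one". The map $\mathcal S(\cdot,\lambda)$ is coordinatewise soft thresholding.

We use the standard Gaussian matrix, Bernstein, bounded-difference and VC inequalities [16], together with three further results.

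- **(T1)** Bernstein's inequality remains valid for sampling without replacement [7].
- **(T2)** Consider uniformly bounded populations of size $n$ whose variances have a positive limit. The standardized mean of a sample of size $h$ drawn without replacement is asymptotically standard normal if $h,n-h\to\infty$ [6].
- **(T3)** If $\delta_i\in[0,1]$ are independent and $\Phi$ is convex and $l$-Lipschitz, then $\mathbb P(|\Phi(\delta)-\mathbb E\Phi(\delta)|\ge t)\le Ce^{-ct^2/l^2}$, with absolute constants [15].

Let $S=\operatorname{supp}\beta^*$, $B=\|\beta^*\|_1$ and $T=\|\beta^*\|$. Then $s\le B$, $B=\sqrt s\,T$ and $T^2=bB\to\infty$. For an arbitrary fixed $A\ge2$, put

$$
\lambda_*=\frac\mu B\asymp\sqrt{\frac{\log n}n},\qquad \mathcal I=\Big[\frac{\lambda_*}A,2\lambda_*\Big],\qquad w=\frac1{\sqrt{n\log n}},\qquad \omega=\sqrt{\frac{\log\log n}{\log n}} .
$$

Define $N_m(u)=p\,\mathbb P(\sigma|Z|>u\sqrt m)$ and $a_0=\theta_0^2/(2\theta^2)$. For $n/2\le m\le n$ and fixed $\eta>0$,

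$$
N_m\big((\eta+o(1))\lambda_*\big)=n^{1-\eta^2a_0m/n+o(1)} .\tag{1}
$$

Let $a=a_0\lim(1-1/K)$. Then $\theta>\theta_{\rm cv}$ means $a<(1-\kappa)/2$, and $\theta<\theta_{\rm cv}$ means $a>(1-\kappa)/2$.

**Population losses.** Let $M(u)=\mathbb E\{\rho(\epsilon+u)-\rho(\epsilon)\}$ and $V(t)=\mathbb EM(tZ)$. If $\rho$ is Lipschitz, then for $u>0$,

$$
M'(u)=\int_0^\infty\rho'(x)\{f(x-u)-f(x+u)\}\,dx>0 .
$$

Also $M''(u)=-\int\rho'(x)f'(x-u)\,dx$ is bounded and continuous, with $M''(0)>0$. Hence $V'(t)/t=\mathbb EM''(tZ)$ is positive and continuous on $[0,\infty)$, and

$$
V(t)-V(t')\asymp t^2-t'^2\qquad(0\le t'\le t\le1).\tag{2}
$$

For the squared loss, $V(t)=t^2$.

Taking $\rho=\ell$ shows that $D(t)=\mathbb E\phi(\epsilon+tZ)$ decreases strictly from $D(0)=\mu$, and that $\gamma(t)=\mathbb E\psi'(\epsilon+tZ)>0$. Put $\gamma=\gamma(0)$. The functions $\phi$ and $\psi$ are bounded and integrable. Integrating against the $N(0,t^2)$ density, twice by parts in the case of $\gamma(t)$, gives

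$$
D(t)+\mathbb E\psi(\epsilon+tZ)^4\le C/t,\qquad\gamma(t)\le C/t^3.\tag{3}
$$

### A.2 The path of global minimizers

A *sample* is the full data set or one of the training sets. In this subsection $m$ is its size, $X$ its design, $L$ its average loss and $g=-\nabla L(\beta^*)$. A *minimizer at $\lambda$* is a global minimizer $\beta=\beta^*+\Delta$ of $L+\lambda\|\cdot\|_1$. The cliff is

$$
\lambda^\dagger=\sup_{\beta\ne0}\frac{L(0)-L(\beta)}{\|\beta\|_1}.
$$

Zero is the only minimizer for $\lambda>\lambda^\dagger$, and it is not a minimizer for $\lambda<\lambda^\dagger$.

**Lemma 1.** *W.h.p. the following hold in all samples.*

*(i) $\nabla L$ is $C$-Lipschitz and $\|g\|_\infty\le C\lambda_*$. If $u\in\mathcal I$, every minimizer at any $\lambda\le u$ satisfies*
$$
C\|\Delta\|^2\ge\|\mathcal S(g,u)\|^2\ge w^2\{cN_m(u)-C\log n\}.\tag{4}
$$

*(ii) $\lambda^\dagger=(1+o(1))\lambda_*$, and there is a nonzero minimizer at $\lambda^\dagger$. Its $\ell_1$ norm is of order $B$.*

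*(iii) Every nonzero minimizer at $\lambda\in\mathcal I$ satisfies, for $0<u\le\lambda/2$,*
$$
\|\Delta\|^2\le C\{s\lambda^2+w^2(N_m(\lambda)+\log^3n)\},\tag{5}
$$
$$
\|\Delta_{S^c}\|_0\le C\{N_m(\lambda-u)+\log n+\omega^2\|\Delta\|^2/u^2\}.\tag{6}
$$
*In particular, $\|\Delta\|\le n^{-c}$ and $\|\Delta\|_0\le n^{1-c}$.*

*(iv) If in addition $N=N_m(\lambda)\ge n^{1/2+c'}$ for a fixed $c'>0$, then $\|\Delta\|\le Cw\sqrt N$ and $\|\Delta\|_0\le CN$. Moreover, at least $cN$ indices $j\notin S$ have $|\Delta_j|\ge cw$.*

**Proof.** Each event below fails with probability $O(n^{-2})$, so we can take a union bound over the samples.

*Step A — Sparsity and uniform estimates.* The Gaussian matrix bound and a union bound give $\|X\|\le C\sqrt n$ and, for all nonempty row and column sets $I,J$,

$$
\|X_{I,J}\|^2\le C\{|I|\log(en/|I|)+|J|\log(ep/|J|)\}.\tag{7}
$$

Thus $\nabla L$ is $C$-Lipschitz and $\|\nabla L\|\le C$ everywhere. On the support of a minimizer, $|\nabla_jL|=\lambda$. So every minimizer at $\lambda\in\mathcal I$ has at most $q_0=Cn/\log n$ nonzero entries. Note that $q_0\log(ep/q_0)\le Cn\omega^2=o(n)$.

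Put $\widehat D=\phi(0)-L$. The function $\phi$ is a mixture of indicators of intervals. For a fixed support of size $q_0$, the slabs $\{|y-x^\top\beta|\le v\}$ have VC dimension $O(q_0)$. The VC and bounded-difference inequalities, with a union bound over supports, give

$$
\sup_{\|\beta\|_0\le q_0}\big|\widehat D(\beta)-D(\|\beta-\beta^*\|)\big|\le C\omega.\tag{8}
$$

Next, for all $\|\Delta\|\le1$ and all unit vectors $v,v'$ with at most $4q_0$ nonzero entries,

$$
\big|v^\top\{\nabla^2L(\beta^*+\Delta)-\gamma I\}v'\big|\le C(\omega+\|\Delta\|^{1/2}).\tag{9}
$$

At $\Delta=0$ this is Bernstein's inequality on a net of sparse vectors. For general $\Delta$, the rows with $|x_i^\top\Delta|\le\|\Delta\|^{1/2}$ change the left side by at most $C\|\Delta\|^{1/2}$, because $\psi'$ is Lipschitz. There are at most $Cn\|\Delta\|$ other rows. By (7) and the boundedness of $\psi'$, they change it by at most $C(\|\Delta\|^{1/2}+\omega^2)$.

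*Step B — No nonzero minimizer is far from $\beta^*$.* Suppose a minimizer at $\lambda\in\mathcal I$ has $q\ge1$ nonzero entries and $\|\Delta\|\ge T/4$. Comparison with zero gives $\|\beta\|_1\le\phi(0)/\lambda\le n$. With $z=\operatorname{sign}\beta$, stationarity gives

$$
\frac1m\sum_iW_i=q\lambda,\qquad W_i=\psi(y_i-x_i^\top\beta)\,x_i^\top z .
$$

Keep $z$ fixed and round $\beta$ toward zero to multiples of $n^{-3}$. After rounding, $t=\|\beta-\beta^*\|\ge T/5$, $z^\top\beta\ge0$, and the average of the $W_i$ is at least $q\lambda_*/(2A)$. There are at most $n^{Cq}$ rounded pairs $(z,\beta)$.

Fix one such pair. Gaussian integration by parts and (3) give

$$
\mathbb EW_i=\gamma(t)\,z^\top(\beta^*-\beta)\le\frac{Cqb}{T^3}=\frac{Cq}{BT}=o(q\lambda_*).
$$

Let $\alpha=H\lambda_*$, where $H$ is a large constant. Since $q\le q_0$, the product $\alpha\sqrt q$ is bounded. Cauchy–Schwarz and (3) then give $\mathbb E[W_i^2e^{\alpha|W_i|}]\le C_HqT^{-1/2}$. Therefore $\log\mathbb Ee^{\alpha W_i}\le o(q\lambda_*^2)$, and

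$$
\mathbb P\Big(\frac1m\sum_iW_i\ge\frac{q\lambda_*}{2A}\Big)\le\exp\Big(-\frac{Hmq\lambda_*^2}{4A}\Big)\le n^{-cHq}.
$$

For large $H$, a union bound over all pairs and all $q$ excludes such minimizers.

*Step C — Localization and the cliff.* A nonzero minimizer at $\lambda\in\mathcal I$ now has $t=\|\Delta\|<T/4$. Also $\|\beta\|_1\ge B(1-t/T)$. Comparing its objective with that of $\beta^*$ and using (8), we get

$$
D(t)\ge\mu-2\mu t/T-o(1).
$$

The right side is at least $\mu/2-o(1)$, so $t=O(1)$ by (3). Then $t/T\to0$, and strict monotonicity of $D$ gives $t=o(1)$.

Comparison with zero now gives $\lambda B(1-o(1))\le\mu+o(1)$. This applies to every $\lambda\in\mathcal I$ below $\lambda^\dagger$, so $\lambda^\dagger\le(1+o(1))\lambda_*$. Taking $\beta=\beta^*$ in the definition of $\lambda^\dagger$ gives the reverse inequality, since $D(T)\to0$. A limit point of minimizers as $\lambda\uparrow\lambda^\dagger$ is a nonzero minimizer at $\lambda^\dagger$. Its $\ell_1$ norm lies between $B/2$ and $\phi(0)/\lambda^\dagger$. This proves (ii).

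*Step D — The score vector.* Given the noise, $g\sim N(0,\widehat\sigma^2I_p/m)$, where $\widehat\sigma^2=m^{-1}\sum_i\psi(\epsilon_i)^2=\sigma^2+O(\sqrt{\log n/n})$. Hence $\|g\|_\infty\le C\lambda_*$.

For $\lambda_*/(2A)\le u\le C\lambda_*$, the ratio $N_m(u+w)/N_m(u)$ is bounded away from both 0 and 1. Apply binomial tail bounds on a grid of spacing $w$, and use monotonicity between grid points. For all $u\ge\lambda_*/(2A)$ this gives

$$
cN_m(u)-C\log n\le\#\{j:|g_j|>u\}\le C\{N_m(u)+\log n\}.\tag{10}
$$

Counting the coordinates above $u+w$ proves the second inequality in (4). Summing (10) over the $O(\log n)$ levels $u,u+w,\dots$ below $\|g\|_\infty$ gives

$$
\|\mathcal S(g,u)\|^2\le Cw^2\{N_m(u)+\log^3n\}.\tag{11}
$$

A minimizer at $\lambda\le u$ has $\|\nabla L(\beta)\|_\infty\le u$. Hence $\|\mathcal S(g,u)\|\le\|g+\nabla L(\beta)\|\le C\|\Delta\|$, which completes (i).

*Step E — Approximation by soft thresholding.* For a nonzero minimizer at $\lambda\in\mathcal I$, put $e=\gamma\Delta-g-\nabla L(\beta)$. Stationarity is equivalent to

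$$
\gamma\beta=\mathcal S(\gamma\beta^*+g+e,\lambda).
$$

Define $\widetilde\beta=\beta^*+\widetilde\Delta$ by the same formula with $e=0$. Let $J$ be the union of the supports of $\beta^*,\beta,\widetilde\beta$. By (10), $|J|\le4q_0$. Soft thresholding is coordinatewise 1-Lipschitz, so (9) gives

$$
\gamma\|\Delta-\widetilde\Delta\|\le\|e_J\|\le C(\omega+\|\Delta\|^{1/2})\|\Delta\|=o(\|\Delta\|).
$$

We have $\|\widetilde\Delta_S\|^2\le Cs\lambda^2$ and $\gamma\widetilde\Delta_{S^c}=\mathcal S(g_{S^c},\lambda)$. So (11) proves (5). By (1), $\|\Delta\|\le n^{-c}$, and therefore $\|e_J\|\le C\omega\|\Delta\|$.

An active index outside $S$ has $|g_j|>\lambda-u$ or $|e_j|>u$. This proves (6). Taking $u=\lambda/2$ gives $\|\Delta\|_0\le n^{1-c}$.

Under the condition in (iv), $s\lambda^2=o(Nw^2)$. The two upper bounds follow from (5) and from (6) with $u=w$. By (10), at least $cN$ indices outside $S$ have $|\widetilde\Delta_j|\ge w/\gamma$. Since $\|\Delta-\widetilde\Delta\|^2=o(Nw^2)$, all but $o(N)$ of them have $|\Delta_j|\ge w/(2\gamma)$. ∎

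**Lemma 2.** *On the event of Lemma 1, let $\beta^*+\Delta$ and $\beta^*+\Delta'$ be nonzero minimizers for the same sample at $\lambda\le\lambda'$ in $\mathcal I$. Put $q=\|\Delta\|_0+\|\Delta'\|_0$. Then*

$$
\|\Delta-\Delta'\|\le C(\lambda'-\lambda)\sqrt q,\tag{12}
$$
$$
\|\Delta\|^2-\|\Delta'\|^2\ge\frac{2(\lambda'-\lambda)}\gamma\Big\{\|\Delta'_{S^c}\|_1-\|\Delta'_S\|_1-C\omega\sqrt q\,\|\Delta'\|\Big\}.\tag{13}
$$

**Proof.** Let $d=\Delta-\Delta'$, and let $Q$ be the average Hessian on the segment between the two minimizers. Stationarity gives $Qd=\lambda'z'-\lambda z$, where $z,z'$ are subgradients of the $\ell_1$ norm at these points. Since $(z-z')^\top d\ge0$, we have $d^\top Qd\le(\lambda'-\lambda)\|d\|_1$. With (9), this proves (12).

For $j\notin S$, we have $(\lambda'z_j'-\lambda z_j)\Delta'_j\ge(\lambda'-\lambda)|\Delta_j'|$. For $j\in S$, we have $z_j=z_j'=\operatorname{sign}\beta_j^*$, because $b\ge1$. Hence

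$$
\Delta'^\top Qd\ge(\lambda'-\lambda)(\|\Delta'_{S^c}\|_1-\|\Delta'_S\|_1).
$$

By (9), the left side differs from $\gamma\Delta'^\top d$ by at most $C\omega\|\Delta'\|\|d\|$. Now use (12) and $\|\Delta\|^2-\|\Delta'\|^2\ge2\Delta'^\top d$. ∎

### A.3 Ordering the cliffs

From now on, $L$ and $\lambda^\dagger$ refer to the full sample and $m=n-h$. Let $\lambda_k^\dagger$ be the cliff of training set $k$, and put $\underline\lambda=\min_k\lambda_k^\dagger$.

**Lemma 3.** *Each of the following holds w.h.p.*

*(i) $\max_k|\lambda_k^\dagger-\lambda^\dagger|\le\lambda_*n^{-c}/K$.*

*(ii) If $a<(1-\kappa)/2$, then $\underline\lambda-\lambda^\dagger\ge\lambda_*n^{-a-o(1)}/K$.*

*(iii) If $a>(1-\kappa)/2$, then $\underline\lambda<\lambda^\dagger$.*

**Proof.** Let $\bar\beta=\beta^*+\bar\Delta$ and $\bar\beta_k$ be the nonzero minimizers at $\lambda^\dagger$ and $\lambda_k^\dagger$ for their respective samples. Put $F_k(\beta)=L_k(\beta)-L_k(0)+\lambda^\dagger\|\beta\|_1$. Then

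$$
\lambda_k^\dagger-\lambda^\dagger=\sup_{\beta\ne0}\frac{-F_k(\beta)}{\|\beta\|_1}=\frac{-F_k(\bar\beta_k)}{\|\bar\beta_k\|_1}.\tag{14}
$$

*Step A — Fluctuations due to the folds.* The vector $\bar\beta$ does not depend on the folds. We may therefore condition on the data and use the randomness of the partition. Define

$$
\chi_i=\ell(y_i-x_i^\top\bar\beta)-\ell(y_i),\qquad G_i=-\psi(y_i-x_i^\top\bar\beta)x_i .
$$

Let $\delta_i=\mathbf 1\{i\in I_k\}$. Since $L(\bar\beta)-L(0)+\lambda^\dagger\|\bar\beta\|_1=0$,

$$
\xi_k:=F_k(\bar\beta)=\frac1m\sum_i\Big(\frac1K-\delta_i\Big)\chi_i,\qquad
\zeta_k:=\nabla(L_k-L)(\bar\beta)=\frac1m\sum_i\Big(\frac1K-\delta_i\Big)G_i.\tag{15}
$$

The $\chi_i$ are bounded. W.h.p., uniformly in $j$,

$$
\max_i|G_{ij}|\le C\sqrt{\log n},\qquad \frac1n\sum_iG_{ij}^2\asymp1.\tag{16}
$$

Indeed, these bounds hold for $\psi(\epsilon_i)x_{ij}$ by Gaussian tails and Bernstein's inequality. The mean squared difference between $-G_{ij}$ and $\psi(\epsilon_i)x_{ij}$ is at most $C\|\bar\Delta\|^2\log n=o(1)$. By (T1) and $h\ge n^c$, w.h.p.

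$$
\max_k\big(|\xi_k|+\|\zeta_k\|_\infty\big)\le C\sqrt{\frac{\log n}{nK}} .\tag{17}
$$

*Step B — An upper bound on the gain from reoptimizing.* Let $d=\bar\beta_k-\bar\beta$ and $J_k=\operatorname{supp}d$. The vector $-\nabla L(\bar\beta)$ is a subgradient of $\lambda^\dagger\|\cdot\|_1$ at $\bar\beta$. Together with (9), this gives

$$
F_k(\bar\beta_k)\ge\xi_k+\zeta_k^\top d+\frac\gamma4\|d\|^2\ge\xi_k-\frac{\|(\zeta_k)_{J_k}\|^2}\gamma.\tag{18}
$$

Since $|J_k|\le n^{1-c}$ and $\kappa<1$, both terms on the right are $O(n^{-c}/K)$ by (17). Thus (14) gives the upper bound in (i). Testing (14) at $\bar\beta$ gives the lower bound.

*Step C — A lower bound on the gain.* Let $v_k=\mathcal S(-\nabla L_k(\bar\beta),\lambda^\dagger)$. Then $-v_k^\top\nabla L_k(\bar\beta)=\lambda^\dagger\|v_k\|_1+\|v_k\|^2$. Since $\nabla L_k$ is Lipschitz, a small constant $t>0$ gives

$$
F_k(\bar\beta+tv_k)\le\xi_k-c\|v_k\|^2 .
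$$

The loss is bounded, so this also implies $\|\bar\beta+tv_k\|_1\le CB$. If $a<(1-\kappa)/2$, then $n^{-a}/K$ is polynomially larger than the bound (17). By (14), part (ii) therefore follows once we show

$$
\min_k\|v_k\|^2\ge n^{-a-o(1)}/K.\tag{19}
$$

First let $K$ be fixed. Then

$$
\|v_k\|\ge\|\mathcal S(-\nabla L_k(\beta^*),\lambda^\dagger)\|-C\|\bar\Delta\| .
$$

By (1) and (4), the square of the first term is at least $n^{-a-o(1)}$. By (5), $\|\bar\Delta\|^2\le n^{-\min\{a_0,1/2\}+o(1)}$. Since $a<\min\{a_0,1/2\}$, this proves (19).

Now let $K\to\infty$, so that $a=a_0<1/2$. Put $J=\operatorname{supp}\bar\beta$ and $z=\operatorname{sign}\bar\beta$. Lemma 1(iv) gives $|J|\ge n^{1-a-o(1)}$. For $j\in J$ we have $-\nabla_jL_k(\bar\beta)=\lambda^\dagger z_j-\zeta_{kj}$. Hence

$$
\|v_k\|\ge\Phi(\delta):=\Big\{\sum_{j\in J}(-z_j\zeta_{kj})_+^2\Big\}^{1/2},
$$

where $\zeta_k$ is the affine function of $\delta$ in (15). The function $\Phi$ is convex. It is $Cn^{-1/2}$-Lipschitz, because $\psi$ is bounded and $\|X\|\le C\sqrt n$.

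Temporarily let the $\delta_i$ be independent Bernoulli$(1/K)$. Then $\zeta_{kj}$ is centred, and (16) gives

$$
\mathbb E\zeta_{kj}^2\asymp\frac1{nK},\qquad
\mathbb E\zeta_{kj}^4\le3(\mathbb E\zeta_{kj}^2)^2+\frac{C\log n}{n^2}\mathbb E\zeta_{kj}^2\le4(\mathbb E\zeta_{kj}^2)^2 .
$$

By Hölder's inequality, $\mathbb E(-z_j\zeta_{kj})_+=\frac12\mathbb E|\zeta_{kj}|\ge c(nK)^{-1/2}$. Jensen's inequality then gives $\mathbb E\Phi\ge c\sqrt{|J|/(nK)}$. By (T3), $\Phi\ge\frac12\mathbb E\Phi$ except with probability $Ce^{-c|J|/K}$.

Conditioning on $\sum_i\delta_i=h$ recovers the law of a fold, and this event has probability at least $1/(n+1)$. Since $|J|/K\ge n^c$, a union bound over the folds proves (19).

*Step D — Below the threshold.* Let $a>(1-\kappa)/2$. Apply (5) and (6) to $\bar\beta$ and $\bar\beta_k$, with $u$ a sufficiently small constant multiple of $\lambda_*$. By (1),

$$
|J_k\setminus S|\le n^{(1+\kappa)/2-c}+C\omega^2s .
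$$

Also $\omega^2s\log n=s\log\log n=o(\sqrt n)$. Thus (17) gives $\|(\zeta_k)_{J_k\setminus S}\|^2=o((nK)^{-1/2})$. By (16), the conditional mean of $\|(\zeta_k)_S\|^2$ is at most $Cs/(nK)$, and $s=o(\sqrt n)$. So, for each fixed $k$, (18) becomes

$$
\sqrt{nK}\,F_k(\bar\beta_k)\ge\sqrt{nK}\,\xi_k-o_P(1).\tag{20}
$$

The empirical variance of the $\chi_i$ tends in probability to $\operatorname{Var}\phi(\epsilon)>0$. This holds because $n^{-1}\sum_i\phi(y_i)\to0$ and $\|X\bar\Delta\|^2/n\to0$. By (T2), $\sqrt{nK}\,\xi_1$ has a nondegenerate centred normal limit.

If $K$ is fixed, then $\sum_k\xi_k=0$ gives $\max_k\xi_k\ge|\xi_1|/K$. By (20), w.h.p. some $F_k(\bar\beta_k)$ is positive.

If $K\to\infty$, fix $k_0$ and apply (T2) successively to the first $k_0$ folds. Removing these folds preserves the limiting population variance and changes the population mean by $O_P(\sqrt h/n)=o_P(h^{-1/2})$. So the variables $\sqrt{nK}\,\xi_k$, $k\le k_0$, are asymptotically independent centred normals. The probability that no $F_k(\bar\beta_k)$ is positive has limit superior at most $2^{-k_0}$, and $k_0$ is arbitrary.

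In both cases (14) proves (iii). ∎

### A.4 Proof of Theorem 1

*Step A — The validation errors.* Put $\Delta_{k,\lambda}=\widehat\beta_\lambda^{(k)}-\beta^*$ and

$$
\widehat V_k(\Delta)=\frac1h\sum_{i\in I_k}\{\rho(\epsilon_i-x_i^\top\Delta)-\rho(\epsilon_i)\}.
$$

Cross-validation minimizes $\sum_k\widehat V_k(\Delta_{k,\lambda})$. Let $\nu=C\sqrt{K\log n/n}$. W.h.p., for all $k$ and all $\Delta,\Delta'\in\{0\}\cup\{\Delta_{k,\lambda}:\lambda\in\Lambda\}$,

$$
\big|\widehat V_k(\Delta)-\widehat V_k(\Delta')-V(\|\Delta\|)+V(\|\Delta'\|)\big|\le\nu\|\Delta-\Delta'\|\quad\text{if }\|\Delta\|,\|\Delta'\|\le1,\tag{21}
$$
$$
\widehat V_k(\Delta)\ge V(1)/2\quad\text{if }\|\Delta\|\ge1.\tag{22}
$$

To see this, condition on the partition and on training set $k$. The summands in (21) have sub-exponential norm at most $C\|\Delta-\Delta'\|$. Those in (22) have sub-exponential norm at most $CV(\|\Delta\|)$. For the latter bound, note that for $t\ge1$ we have $V(t)=t^2$, $V(t)\ge tV(1)$ and $V(t)\ge V(1)$ in the squared, convex and bounded cases respectively. Bernstein's inequality and a union bound over polynomially many pairs prove both claims.

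*Step B — No training fit vanishes at $\widehat\lambda$.* Let $\lambda'$ be the largest grid point strictly below $\underline\lambda$. The grid is fine, so $\lambda'\ge\underline\lambda(1-2/\sqrt{nK})$. With Lemma 3(i), this gives

$$
\max_k\lambda_k^\dagger-\lambda'\le\lambda_*n^{-c}/K.\tag{23}
$$

All training fits at $\lambda'$ are nonzero. Hence $\max_k|\widehat V_k(\Delta_{k,\lambda'})|=o(1)$ by Lemma 1(iii) and (21).

Suppose some training fit vanishes at $\lambda\in\Lambda$. Then $\lambda>\lambda'$. In moving from $\lambda'$ to $\lambda$, each fold with a zero fit increases its validation error by at least $V(1)/4$, by (22). Every other fold has $\lambda\le\lambda_k^\dagger$. By (12), (23) and $\lambda_*\sqrt{q_0}=O(1)$, its fit moves by $O(n^{-c}/K)$. By (2) and (21), its validation error changes by the same order.

The total change is therefore positive. So all training fits at $\widehat\lambda$ are nonzero, and

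$$
\widehat\lambda\le\underline\lambda.\tag{24}
$$

*Step C — Part (a).* Here $a<(1-\kappa)/2$. The gap in Lemma 3(ii) is polynomially larger than the grid spacing, so $\lambda'>\lambda^\dagger$.

We show that every grid point $\lambda<\lambda'$ has a strictly larger validation error than $\lambda'$ in every fold. Fix $k$ and write $\Delta=\Delta_{k,\lambda}$ and $\Delta'=\Delta_{k,\lambda'}$. Put $N=N_m(\lambda')=n^{1-a+o(1)}$. Lemma 1(iv) gives

$$
\|\Delta'\|\le Cw\sqrt N,\qquad\|\Delta'_{S^c}\|_1\ge cNw,\qquad\|\Delta'_S\|_1\le\sqrt s\,\|\Delta'\|=o(Nw).
$$

Also $\nu=o(w\sqrt N)$, since $a<1-\kappa$. For a large constant $H$, define $u<\lambda'$ by $N_m(u)=HN$. By (1), $u=(1+o(1))\lambda_*$.

If $\lambda\le u$, then (4) gives $\|\Delta\|^2\ge cHNw^2\ge4\|\Delta'\|^2$. When $\|\Delta\|\le1$, (2) and (21) give

$$
\widehat V_k(\Delta)-\widehat V_k(\Delta')\ge c\|\Delta\|^2-2\nu\|\Delta\|>0 .
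$$

When $\|\Delta\|>1$, the difference is positive by (22).

If $u<\lambda<\lambda'$, then Lemma 2 applies with $q\le CHN$. Combining (12), (13), (2) and (21), we get

$$
\widehat V_k(\Delta)-\widehat V_k(\Delta')\ge(\lambda'-\lambda)\big\{cNw-o(Nw)-C\nu\sqrt{HN}\big\}>0 .
$$

Thus $\lambda^\dagger<\lambda'\le\widehat\lambda\le\underline\lambda$, and $\widehat\beta_{\widehat\lambda}=0$. Moreover $\widehat\lambda=(1+o(1))\lambda_*$. The bound on the training fits follows from Step B and Lemma 1(iii).

*Step D — Part (b).* Here $a>(1-\kappa)/2$. By (24) and Lemma 3(iii), $\widehat\lambda<\lambda^\dagger$, so the refit is nonzero. It remains to bound $\widehat\lambda$ from below. Put

$$
R=\frac{s\log p}n+\sqrt{\frac Kn}=n^{-(1-\kappa)/2+o(1)} .
$$

Then $\nu^2=o(R)$. By (5), (2) and (21), $\widehat V_k(\Delta_{k,\lambda'})\le CR$ for all $k$.

For a large constant $H$, define $u$ by $w^2N_m(u)=HR$. By (1), $u/\lambda_*\to\sqrt{(1-\kappa)/(2a)}$, whatever the value of $H$. We can therefore fix $A$ beforehand so that $u\in\mathcal I$.

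For every grid point $\lambda\le u$, (4) gives $\|\Delta_{k,\lambda}\|^2\ge cHR$. By (2), (21) and (22), $\widehat V_k(\Delta_{k,\lambda})\ge cHR$ for all $k$. For large $H$, this forces $\widehat\lambda>u$. Finally $N_n(\widehat\lambda)\le N_m(u)$, so (5) for the full sample gives $\|\widehat\beta_{\widehat\lambda}-\beta^*\|^2\le CR$. ∎

### A.5 Proof of Theorem 2

Both choices satisfy $\lambda=(\eta+o(1))\lambda_*$ w.h.p. For the second choice, this was shown in Step C of Appendix A.4. By Lemma 1(ii), $\lambda<\lambda^\dagger$, so the minimizer is nonzero. Take $A=2/\eta$ and apply (5) and (1) to the full sample. ∎

### A.6 Proof of Theorem 3

Choose $\lambda_\circ\in\Lambda$ such that $a_\circ=n\lambda_\circ^2/(2\sigma^2\log n)$ lies in $(1/(4r^2),1/4]$. Let $\beta^*$ have one nonzero entry, equal to

$$
B=\frac{\mu+n^{-(1-1/(2K))a_\circ}}{\lambda_\circ}.
$$

It suffices to work along subsequences on which $a_\circ$ converges. Along such a subsequence, Assumption 1 holds with $a_0=\lim a_\circ\in(0,1/4]$ and $a=(1-1/K)a_0<1/2$.

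We first locate the full-sample cliff. By Lemma 1(iv), both $\lambda_*\|\bar\Delta\|_1$ and $\|\bar\Delta\|^2$ are at most $n^{-a_0+o(1)}$. We also have

$$
|\widehat D(\bar\beta)-\widehat D(\beta^*)|\le\|g\|_\infty\|\bar\Delta\|_1+C\|\bar\Delta\|^2,\qquad
\widehat D(\beta^*)=\mu+O_P(n^{-1/2}),\qquad\widehat D(0)=O_P(1/B).
$$

The identity $\lambda^\dagger\|\bar\beta\|_1=\widehat D(\bar\beta)-\widehat D(0)$ now gives $|B\lambda^\dagger-\mu|\le n^{-a_0+o(1)}$ w.h.p. Lemma 3(ii) then gives $B\underline\lambda-\mu\ge n^{-a-o(1)}$.

Since $a<(1-1/(2K))a_0<a_0$, we conclude that $\lambda^\dagger<\lambda_\circ<\underline\lambda$ w.h.p. The next grid point $r\lambda_\circ$ lies above all the cliffs, so $\lambda'=\lambda_\circ$. Lemma 3(i) gives (23).

The proof of Theorem 1(a) used fineness of the grid only to obtain (23) and $\lambda'>\lambda^\dagger$. It therefore applies here without change. ∎
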